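\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Linear convergence of shifted dual coordinate descent without strict complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a smooth strongly convex function over an intersection of closed convex sets that are accessed through their projections. Necoara and Fercoq stated that Slater's condition implies quadratic growth of the dual, and hence linear convergence of the random Dykstra algorithm. This fails already for a second-order cone and a plane, and the known positive results for such cones need a further hypothesis on the solution, such as strict complementarity. We remove that hypothesis by shifting the arguments of the support functions in the dual. A suitable shift preserves the primal solution and gives quadratic growth with an explicit constant. It is enough that Lagrange multipliers exist and that each set satisfies a curvature bound at the solution. This bound cannot be weakened, and it holds for all second-order, semidefinite and hyperbolicity cones. We then show that the shift can be computed along the iterations from projections alone. The result is a parameter-free Dykstra type method that converges linearly almost surely, at an explicit rate, without strict complementarity or nondegeneracy, and with linear regularity in place of Slater's condition.
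\end{abstract}

\section{Introduction}

We study the convex program
\begin{equation}\label{P}
\min_{x\in\R^n}\ g(x)\quad\text{s.t.}\quad x\in X:=\bigcap_{i=1}^m X_i ,
\end{equation}
where $g$ is smooth and strongly convex and each $X_i$ is a closed convex set with an inexpensive projection. The choice $g(x)=\frac12\|x-v\|^2$ gives the best approximation problem, which includes many matrix nearness problems and the proximal subproblems of second-order cone and semidefinite programming. Coordinate descent on the dual of \eqref{P} uses one projection per iteration. For best approximation it is Dykstra's algorithm \cite{BD}, which converges linearly when all the sets are polyhedral \cite{DH}.

Necoara and Fercoq \cite[Theorems 2 and 3]{NF} stated that the dual has quadratic growth for arbitrary sets satisfying Slater's condition. They deduced linear convergence of random dual coordinate descent, and conjectured that linear regularity of the sets would suffice. (Statements and numbering refer to the arXiv version.) These claims do not hold as stated, see Example~\ref{ex} below.

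The closest valid result is due to Wang and Pong \cite{WP}. For best approximation, they obtain quadratic growth and linear convergence of the cyclic method under three hypotheses: the sets are $C^{1,1}$-cone reducible, their relative interiors meet, and the solution $x^*$ satisfies the strict complementarity condition $v-x^*\in\ri\mathcal N_X(x^*)$. Pang \cite{Pang} proves a linear rate assuming, among other things, linear regularity of the system that defines the multipliers. Park \cite{Park} shows that quadratic growth is necessary for the cyclic method to contract the dual gap uniformly on a sublevel set. Recent linear rates for splitting methods in conic programming also rely on strict complementarity or nondegeneracy \cite{DLY,Jiang,KJY}. Strict complementarity has been avoided by methods tailored to the semidefinite cone, such as corrected Newton steps \cite{FDL} and a Frank--Wolfe variant on the spectrahedron \cite{Garber}. Finally, the ellipsoid method converges linearly for general sets, but it updates an $n\times n$ matrix and its rate deteriorates with $n$.

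Our aim is a linear rate for every objective, including the degenerate ones, with iterations as cheap as Dykstra's. The contributions are the following.

\begin{enumerate}
\item[(i)] We introduce a \emph{shifted dual}, in which the support function of $X_i$ is evaluated at $y_i+w_i$ with $w_i\in\ri\mathcal N_{X_i}(x^*)$. It has local quadratic growth as soon as multipliers exist and the sets have bounded curvature at $x^*$ (Theorem~\ref{th:local}). For a class containing all $C^{1,1}$-cone reducible sets, the growth holds on every sublevel set under Slater's condition, and on every bounded set under linear regularity (Theorem~\ref{th:global}).

\item[(ii)] We show that both the shift and the curvature bound are needed. Without a shift, every set with a non-polyhedral normal cone gives a counterexample (Proposition~\ref{pr:shift}). With a shift, the curvature bound is necessary when the set is intersected with a line (Proposition~\ref{pr:curv}).

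\item[(iii)] The shift depends on the unknown $x^*$, but one extra projection per iteration is enough to track it (Theorem~\ref{th:srcd}). With restarts we obtain a method that uses no curvature or growth constant and converges linearly almost surely (Theorem~\ref{th:main}).
\end{enumerate}

Thus the third hypothesis of \cite{WP} is removed, the other two are weakened, and $g$ need not be quadratic. The algorithm has to be modified for this, as Example~\ref{ex} shows. The rate in Theorem~\ref{th:main} is asymptotic: we do not bound the length of the transient, and we do not treat acceleration.

\medskip
\noindent\textit{Notation.} For a closed convex set $C$ we write $\Pi_C$ for the projection, $\supp_C$ for the support function, $\ri C$ for the relative interior and $\mathcal N_C(x)$ for the normal cone. Dual vectors are written $y=(y_1;\cdots;y_m)\in\R^{mn}$, all norms are Euclidean, and $[m]=\{1,\dots,m\}$.

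\section{Preliminaries}

Throughout, $X\neq\emptyset$ and $g$ is scaled to be $1$-strongly convex with $L$-Lipschitz gradient. Let $x^*$ solve \eqref{P} and set
\[
u=-\nabla g(x^*),\qquad N_i=\mathcal N_{X_i}(x^*),\qquad S_i=\spn N_i .
\]
Let $P_i$ be the orthogonal projector onto $S_i$ and $Q_i=I-P_i$. This is the $\mathcal{VU}$ decomposition of \cite{LOS}. We denote by $\mu\in(0,1]$ the smallest positive eigenvalue of $\frac1m\sum_iP_i$, with $\mu=1$ if all $P_i$ vanish. No independence of the subspaces $S_i$ is assumed.

\begin{assumption}\label{A1}
The multiplier set $Y^*=\{y:\ \sum_i y_i=u,\ y_i\in N_i\ \forall i\}$ is nonempty.
\end{assumption}

\emph{Slater's condition} asks that, for some $r$, the sets $X_{r+1},\dots,X_m$ be polyhedral and that some $\bar x\in X$ lie in $\ri X_i$ for all $i\le r$. It implies \emph{bounded linear regularity}: on each bounded set, $\dist(\cdot,X)$ is at most a constant times $\max_i\dist(\cdot,X_i)$. This in turn implies $\mathcal N_X(x^*)=\sum_iN_i$, and hence Assumption~\ref{A1}. Both implications are proved in \cite{BBL}.

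\begin{definition}[Bounded curvature]
Let $C$ be closed and convex, $x^*\in C$ and $N=\mathcal N_C(x^*)$. The set $C$ has \emph{bounded curvature} at $x^*$ if there is $\kappa>0$ with
\begin{equation}\label{curv}
\dist(x^*+h,C)\le\kappa\|h\|^2\qquad\forall h\in N^\perp .
\end{equation}
It has \emph{fully bounded curvature} at $x^*$ if this inequality holds for all $h$ in the tangent cone $N^\circ\supseteq N^\perp$.
\end{definition}

Since $\dist(x^*+h,C)\le\|h\|$, it suffices to check \eqref{curv} for small $h$.

\begin{assumption}\label{A2}
Each $X_i$ has bounded curvature at $x^*$, with constant $\kappa$.
\end{assumption}

A set $C$ is $C^{1,1}$-cone reducible at $x^*$ if near $x^*$ it equals $\{x:\Xi(x)\in\mathcal K\}$, where $\mathcal K$ is a pointed closed convex cone, $\Xi(x^*)=0$, the derivative $\Xi'$ is Lipschitz and $\Xi'(x^*)$ is surjective. Polyhedra, ellipsoids, second-order cones and semidefinite cones have this property at every point \cite{BS,WP}.

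\begin{proposition}\label{pr:ex}
A convex set that is $C^{1,1}$-cone reducible at $x^*$ has fully bounded curvature there. A closed hyperbolicity cone has bounded curvature at each of its points.
\end{proposition}

\begin{proof}
In the first case, a tangent vector $h$ satisfies $\Xi'(x^*)h\in\mathcal K$, and $\Xi(x^*+h)=\Xi'(x^*)h+O(\|h\|^2)$. For small $h$, the Lyusternik--Graves theorem gives a point $x'$ with $\Xi(x')=\Xi'(x^*)h$ and $\|x'-x^*-h\|=O(\|h\|^2)$. This point lies in $C$.

Now let $p$ be hyperbolic in the direction $e$, and let $\lambda(x)$ be the smallest root of $t\mapsto p(x-te)$, so that $C=\{\lambda\ge0\}$. The function $\lambda$ is concave \cite{Gar}, hence locally Lipschitz. Therefore $\lambda(x^*+th)\ge-o(t)$ as $t\downarrow0$ for each tangent $h$. The roots of a monic real-rooted polynomial that depends analytically on one real parameter can be chosen analytic \cite{AKLM}. It follows that $\lambda(x^*+th)\ge-O(t^2)$. Since $\lambda(x+\alpha e)=\lambda(x)+\alpha$, we get $\dist(x^*+th,C)=O(t^2)$.

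Apply this to $\pm e_1,\dots,\pm e_q$, where the $e_l$ form an orthonormal basis of $N^\perp$. Any $h\in N^\perp$ is a convex combination of the vectors $\pm\sqrt q\,\|h\|e_l$, so \eqref{curv} follows from the convexity of $\dist(\cdot,C)$.
\end{proof}

Condition \eqref{curv} is vacuous when $N$ has nonempty interior. For example, it holds at the origin for $\{x_2\ge|x_1|+|x_1|^{3/2}\}$, which does not have fully bounded curvature there and so is not $C^{1,1}$-cone reducible. It fails at the origin for $\{x_2\ge|x_1|^{3/2}\}$.

\section{Shifted dual formulation and properties}

For a shift $w\in\R^{mn}$ define
\[
d_w(y)=g^*\Big(-\sum_iy_i\Big)+\sum_i\supp_{X_i}(y_i+w_i),\qquad x(y)=\nabla g^*\Big(-\sum_iy_i\Big),
\]
where $g^*$ is the Fenchel conjugate. The usual dual of \eqref{P} is $d_0$. In the variable $y+w$, the function $d_w$ is the dual of \eqref{P} with objective $g-\langle\sum_iw_i,\cdot\rangle$. Let $d_w^*$ and $Y_w^*$ be its optimal value and optimal set. We say that $d_w$ has \emph{quadratic growth} on a set if $d_w-d_w^*\ge\frac\sigma2\dist^2(\cdot,Y_w^*)$ on that set for some $\sigma>0$.

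Up to an additive constant, $d_w$ equals
\[
G_w(y)=D(y)+\sum_is_i(y_i+w_i),
\]
where
\[
D(y)=g^*\Big(-\sum_iy_i\Big)+g(x^*)+\Big\langle\sum_iy_i,x^*\Big\rangle,\qquad s_i(z)=\supp_{X_i}(z)-\langle z,x^*\rangle .
\]
Each $s_i$ is closed, sublinear and nonnegative, and it vanishes exactly on $N_i$. Moreover,
\begin{equation}\label{sp}
s_i(z)=\langle z,p-x^*\rangle\qquad\text{if } p\in X_i,\ z\in\mathcal N_{X_i}(p).
\end{equation}
For $x=x(y)$ we have $\nabla g(x)=-\sum_iy_i$ and $D(y)=g(x^*)-g(x)-\langle\nabla g(x),x^*-x\rangle$. The standard inequalities for smooth strongly convex functions then give
\begin{gather}
D(y)\ge\tfrac12\|x-x^*\|^2,\qquad D(y)\ge\tfrac1{2L}\Big\|\sum_iy_i-u\Big\|^2,\label{D1}\\
\Big\langle\sum_iy_i-u,\,x-x^*\Big\rangle\le-D(y)-\tfrac12\|x-x^*\|^2.\label{D2}
\end{gather}
Also $D(y)=0$ if $\sum_iy_i=u$. Hence, under Assumption~\ref{A1}, any shift with $w_i\in N_i$ for all $i$ satisfies $G_w=d_w-d_w^*$ and
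\begin{equation}\label{Yw}
Y^*\ \subseteq\ Y_w^*=\{y\in\cA:\ y_i+w_i\in N_i\ \forall i\},
\end{equation}
where $\cA$ is the affine space
\[
\cA=\Big\{y:\ \sum_iy_i=u,\ y_i\in S_i\ \forall i\Big\}.
\]
In particular $Y_0^*=Y^*$, and $x(y)=x^*$ for every $y\in Y_w^*$. Such a shift enlarges the dual optimal set and leaves the primal solution unchanged.

\subsection{Failure of quadratic growth without a shift}

Wang and Pong \cite{WP} already give examples showing that some of their hypotheses are indispensable. The next example is in the same spirit, and we claim no novelty for it. We include the computation because it applies directly to the random method of \cite{NF}.

\begin{example}\label{ex}
In $\R^3$ take $X_1=\{x:\sqrt{x_1^2+x_2^2}\le x_3\}$, $X_2=\{x:x_1=0\}$ and $g=\frac12\|\cdot-v\|^2$ with $v=(1,1,-1)$. Slater's condition holds, $x^*=0$, and the only multiplier is $y_1^*=(0,1,-1)$, $y_2^*=(1,0,0)$. For $t\in(0,1]$ and $\varrho=\sqrt{1+t^2}$ put
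\[
y_2=(1-t,0,0),\qquad y_1=\Pi_{-X_1}(v-y_2)=\tfrac{\varrho+1}{2\varrho}\,(t,1,-\varrho).
\]
Then $\|x(y)\|=\dist(v-y_2,-X_1)=(\varrho-1)/\sqrt2\in[t^2/4,t^2/2]$. Thus $G_0(y)\le t^4/8$ while $\dist(y,Y^*)\ge t$, and quadratic growth fails.

Random Dykstra starts at $y^0=0$ and minimizes $d_0$ over a uniformly chosen block at each step. Suppose the first block is $1$, and write $y_2^k=(1-t_k,0,0)$, with $t_0=1$. Each step either keeps $t$ or replaces it by $t(\varrho+1)/(2\varrho)\ge t(1-t^2/4)$. Hence $t_{k+1}^{-2}\le t_k^{-2}+1$. Since $y_1^k\in-X_1$, we get $\|x(y^k)\|\ge t_k^2/4\ge1/(4(k+1))$. Therefore
\[
\E\|x(y^k)-x^*\|^2\ge\frac1{32(k+1)^2}.
\]
\end{example}

This contradicts Theorems 2--4 of \cite{NF} and the conjecture made there. The argument in \cite{NF} breaks in the proof of Lemma 1, where the bound $\ell_{\mathbf x}\le h_{\mathbf x}$ omits the normal cone component of the subgradient. The obstruction is not special to the second-order cone.

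\begin{proposition}\label{pr:shift}
Let $X_1$ be closed and convex, and suppose $N=\mathcal N_{X_1}(x^*)$ is not polyhedral at some $x^*\in X_1$. There are a hyperplane $X_2$ meeting $\ri X_1$ and a point $v$ with $\Pi_{X_1\cap X_2}(v)=x^*$ for which the dual $d_0$ of the best approximation problem has a minimizer with no neighbourhood of quadratic growth.
\end{proposition}

\begin{proof}
We first recall a fact going back to Klee \cite{Klee}: a closed convex cone $\mathcal K$ is polyhedral if $\mathcal K_a=\mathcal K+\R a$ is closed for every $a\in\mathcal K$. We argue by induction on the dimension of $\mathcal K$ modulo its lineality space. Dimension zero is trivial, and we may assume $\mathcal K$ pointed. For $a\in\mathcal K\setminus\{0\}$, the cone $\mathcal K_a$ contains a line. It inherits the hypothesis, because $\mathcal K+\R a+\R b=\mathcal K_{a+b}$ for $b\in\mathcal K$. So $\mathcal K_a$ is polyhedral. Its finitely many generators are feasible directions of $\mathcal K$ at $a$, hence $\mathcal K$ and $\mathcal K_a$ coincide near $a$. Any $b\in\mathcal K$ near $a$ is then the midpoint of $a$ and $2b-a\in\mathcal K$, so no extreme ray other than $\R_+a$ passes near $a$. By compactness, $\mathcal K$ has finitely many extreme rays.

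Consequently there are $u\in N$ and $z\in\operatorname{cl}(N+\R u)\setminus(N+\R u)$. Take $\bar x\in\ri X_1$ and $e=\bar x-x^*$. If $\langle u,e\rangle=0$, then $\langle u,\cdot\rangle$ is maximized over $X_1$ at $\bar x$, so it is constant on $X_1$. This gives $-u\in N$ and $N+\R u=N$, which is closed. Hence $\langle u,e\rangle\ne0$, and after adding a multiple of $u$ to $z$ we may assume $z\perp e$.

Let $X_2=x^*+z^\perp$, which contains $\bar x$, and $v=x^*+u$. The multipliers are the vectors $(u+tz;-tz)$ with $u+tz\in N$, and this inclusion forces $t\le0$. For $t>0$ the point $y(t)=(\Pi_N(u+tz);-tz)$ is therefore at distance at least $t\|z\|$ from $Y^*$, and it tends to $(u;0)\in Y^*$ as $t\downarrow0$. On the other hand $G_0(y(t))=\frac12\dist^2(u+tz,N)=o(t^2)$, since $z$ is tangent to $N$ at $u$.
\end{proof}

\subsection{Regularity of the shifted dual function}

As in the error bound analyses of \cite{DL,ZS}, we estimate the individual support functions first and their coupling second.

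\begin{lemma}\label{le:curv}
Under Assumption~\ref{A2}, for all $z\in\R^n$,
\begin{equation}\label{Qs}
\|Q_iz\|^2\le4\kappa\|z\|\,s_i(z).
\end{equation}
If $X_i$ has fully bounded curvature with constant $\kappa$, then $\|Q_iz\|$ may be replaced by $\dist(z,N_i)$. If $P_iz\in N_i$, then moreover
\begin{align}
\|\Pi_{X_i}(x+z)-x^*\|&\le\|x-x^*\|+\|Q_iz\|&&\forall x\in\R^n,\label{near}\\
\|Q_iz\|&\le4\kappa\|z\|\,\|p-x^*\|&&\text{whenever } z\in\mathcal N_{X_i}(p).\label{calm}
\end{align}
\end{lemma}

\begin{proof}
Let $z\ne0$. For $h\in N_i^\perp$ we have
\[
s_i(z)\ge\langle z,\Pi_{X_i}(x^*+h)-x^*\rangle\ge\langle z,h\rangle-\kappa\|z\|\|h\|^2 .
\]
The choice $h=Q_iz/(2\kappa\|z\|)$ gives \eqref{Qs}. Under fully bounded curvature take $h=\Pi_{N_i^\circ}(z)/(2\kappa\|z\|)$ and use $\|\Pi_{N_i^\circ}(z)\|=\dist(z,N_i)$.

If $P_iz\in N_i$, then $\Pi_{X_i}(x^*+P_iz)=x^*$, and \eqref{near} follows by nonexpansiveness. If also $z\in\mathcal N_{X_i}(p)$, then \eqref{sp} gives $s_i(z)\le\langle Q_iz,p-x^*\rangle$. Together with \eqref{Qs}, this yields \eqref{calm}.
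\end{proof}

\begin{lemma}\label{le:aff}
Under Assumption~\ref{A1}, for all $y$,
\[
\dist^2(y,\cA)\le\frac3\mu\sum_i\|Q_iy_i\|^2+\frac{4L}{m\mu}D(y).
\]
\end{lemma}

\begin{proof}
The summation map $\Sigma:\prod_iS_i\to\R^n$ satisfies $\Sigma\Sigma^T=\sum_iP_i$. Its positive singular values are thus at least $\sqrt{m\mu}$, and $u$ lies in its range. By Pythagoras' theorem,
\[
\dist^2(y,\cA)\le\sum_i\|Q_iy_i\|^2+\frac1{m\mu}\Big\|\sum_iP_iy_i-u\Big\|^2 .
\]
By \eqref{D1}, the last squared norm is at most $4LD(y)+2m\sum_i\|Q_iy_i\|^2$. It remains to use $\mu\le1$.
\end{proof}

A shift $w$ has \emph{margin} $\rho>0$ if $w_i+z\in N_i$ for all $i$ and all $z\in S_i$ with $\|z\|\le\rho$. Every $w\in\prod_i\ri N_i$ has a positive margin, so such shifts always exist. For $\Lambda\ge1$ define
\begin{equation}\label{sigma}
\sigma=\frac{\mu}{2(\Lambda+L/m)}\le\frac12 .
\end{equation}
We can now state the growth property. Its constant does not depend on the margin.

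\begin{theorem}\label{th:local}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $w$ have margin $\rho$. Then
\[
d_w(y)-d_w^*\ge\frac\sigma2\dist^2(y,Y_w^*)
\]
for all $y$ such that $\dist(y,Y^*)\le\rho$ and $4\kappa\max_i\|y_i+w_i\|\le\Lambda$.
\end{theorem}

\begin{proof}
Let $y^*=\Pi_{Y^*}(y)$ and $z=\Pi_\cA(y)$. Since $y^*\in\cA$, we have $\|z-y^*\|\le\rho$. Hence
\[
z_i+w_i=y_i^*+(w_i+z_i-y_i^*)\in N_i+N_i=N_i .
\]
By \eqref{Yw}, $z\in Y_w^*$, so $\dist(y,Y_w^*)=\dist(y,\cA)$. As $Q_iw_i=0$, inequality \eqref{Qs} gives $\|Q_iy_i\|^2\le\Lambda s_i(y_i+w_i)$. Lemma~\ref{le:aff} now shows that $\dist^2(y,\cA)\le\frac2\sigma G_w(y)$.
\end{proof}

No weaker condition on the individual sets can replace Assumption~\ref{A2} in this theorem.

\begin{proposition}\label{pr:curv}
Let $m=2$, let $X_2$ be the line through $x^*$ and another point $\bar x\in\ri X_1$, and let $w$ have a positive margin. If $d_w$ has quadratic growth near some $y^*\in Y^*$, then $X_1$ has bounded curvature at $x^*$.
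\end{proposition}

\begin{proof}
The claim is clear if $x^*\in\ri X_1$. Otherwise $N_1$ is not a subspace. Put $e=\bar x-x^*$ and $a=y_1^*+w_1\in\ri N_1$. Then $-a\notin N_1$, so $\langle a,e\rangle\neq0$, as in the proof of Proposition~\ref{pr:shift}.

For $h\in e^\perp=N_2$, the point $y=(y_1^*+h;y_2^*-h)$ has $G_w(y)=s_1(a+h)$ and $\dist(y,Y_w^*)\ge\|Q_1h\|$. So there is $c>0$ such that $s_1(z)\ge c\|Q_1z\|^2$ for all $z\in a+e^\perp$ near $a$. By positive homogeneity the same holds, with a smaller $c$, on a ball of some radius $\delta>0$ around $a$. For $\|z\|\le1$, sublinearity gives $\delta s_1(z)\ge s_1(a+\delta z)\ge c\delta^2\|Q_1z\|^2$. Hence, for $h\in N_1^\perp$,
\[
\dist(x^*+h,X_1)=\max_{\|z\|\le1}\big(\langle Q_1z,h\rangle-s_1(z)\big)\le\frac{\|h\|^2}{4c\delta}.\qedhere
\]
\end{proof}

Under fully bounded curvature, the growth extends to sublevel sets.

\begin{theorem}\label{th:global}
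Suppose each $X_i$ has fully bounded curvature at $x^*$. Let $w_i\in N_i$ for all $i$, with $w_i\in\ri N_i$ whenever $N_i$ is not polyhedral.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{A1}, and in particular under bounded linear regularity, $d_w$ has quadratic growth on every bounded set.
\item[(b)] Under Slater's condition, $d_w$ has quadratic growth on every sublevel set.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J$ be the set of indices with $N_i$ non-polyhedral, and $E_i=\spn(X_i-x^*)$. Both $N_i$ and $s_i$ are invariant under translations by $E_i^\perp$. In (a) the distance to $Y_w^*$ is bounded, so points with $G_w>1$ may be discarded. In both cases, then, $G_w$ is bounded on the set considered. Below, $c$ denotes constants independent of $y$ in this set. We claim that
\begin{equation}\label{claim}
\dist^2(y_i+w_i,N_i)\le c\,s_i(y_i+w_i)\quad\forall i,\qquad\|\Pi_{E_i}(y_i)\|\le c\quad\forall i\in J.
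\end{equation}
In case (a) this follows from Lemma~\ref{le:curv}.

In case (b), the numbers $\supp_{X_i-\bar x}(y_i+w_i)$ are nonnegative. Their sum equals $\sum_is_i(y_i+w_i)+\langle\sum_i(y_i+w_i),x^*-\bar x\rangle$, which is bounded by \eqref{D1}. For $i\le r$ we have $\bar x\in\ri X_i$, so $\Pi_{E_i}(y_i+w_i)$ is bounded. Applying Lemma~\ref{le:curv} to this vector gives \eqref{claim} for these indices, which include $J$. For $i>r$ the set $X_i$ coincides with $x^*+N_i^\circ$ near $x^*$, so $\dist(\cdot,N_i)\le c\,s_i$. Since $s_i(y_i+w_i)$ is bounded, \eqref{claim} follows.

Fix $y^*\in Y^*$. It belongs to the two polyhedra
\begin{align*}
\mathcal P&=\{z\in\cA:\ z_i+w_i\in N_i\ \forall i\notin J\},\\
\mathcal P'&=\{z\in\mathcal P:\ \Pi_{E_i}(z_i-y_i^*)=0\ \forall i\in J\}.
\end{align*}
Let $z=\Pi_{\mathcal P}(y)$ and $z'=\Pi_{\mathcal P'}(z)$. Note that $\|Q_iy_i\|\le\dist(y_i+w_i,N_i)$. Hoffman's error bound for linear systems, with \eqref{D1} and \eqref{claim}, gives first $\|y-z\|\le c\sqrt{G_w(y)}$ and then $\|z-z'\|\le c$. If $z\in Y_w^*$ we are done. Otherwise
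\[
0<\delta:=\max_{i\in J}\dist(z_i+w_i,N_i)\le c\sqrt{G_w(y)} .
\]
Let $\rho>0$ be a margin for the blocks $w_i$, $i\in J$, and put $z''=(\rho z+\delta z')/(\rho+\delta)\in\mathcal P$. For $i\in J$ write $z_i+w_i=a_i+e_i$ with $a_i\in N_i$, $e_i\in S_i$ and $\|e_i\|\le\delta$. Since $z_i'\in y_i^*+E_i^\perp\subseteq N_i$,
\[
(\rho+\delta)(z_i''+w_i)=\rho a_i+\delta z_i'+\delta\big(w_i+\tfrac\rho\delta e_i\big)\in N_i .
\]
So $z''\in Y_w^*$, and $\|y-z''\|\le\|y-z\|+\frac\delta\rho\|z-z'\|\le c\sqrt{G_w(y)}$.
\end{proof}

Part (b) is the conclusion of \cite[Theorem 3]{NF} for $d_w$, and part (a) is a valid form of the conjecture made there. In the setting of \cite{WP}, part (b) is close to their result applied to the point $v+\sum_iw_i$. If all $N_i$ are polyhedral, as for balls and polyhedra, one may take $w=0$. By Proposition~\ref{pr:shift}, this cannot be extended to any set with a non-polyhedral normal cone at $x^*$.

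\section{Shifted random coordinate descent}\label{sec:srcd}

The cones $N_i$ are unknown. However, $w_i\in N_i$ holds exactly when $w_i=w_i+x^*-\Pi_{X_i}(x^*+w_i)$. We iterate this equation with the current primal point in place of $x^*$, and then take a coordinate step on the resulting shifted dual.
\[
\begin{cases}
\textbf{SRCD}(y^0,w^0):\\
\text{For }k\ge0\text{, set }x^k=x(y^k)\text{, draw }i\in[m]\text{ uniformly and update:}\\
w_i^{k+1}=w_i^k+x^k-\Pi_{X_i}(x^k+w_i^k)\\
y_i^{k+1}=y_i^k+x^k-\Pi_{X_i}(x^k+y_i^k+w_i^{k+1})\\
\text{All other blocks are unchanged.}
\end{cases}
\]
An iteration costs two projections, one evaluation of $\nabla g^*$ and $O(n)$ further operations. If the shift is held at zero, the scheme is the method RCD of \cite{NF}. The next lemma is the usual estimate for one coordinate step (compare \cite{LX} and \cite[Theorem 4]{NF}), with an extra term for the error in the shift.

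\begin{lemma}\label{le:step}
Let $x=x(y)$, $\omega\in\R^n$ and $p=\Pi_{X_i}(x+y_i+\omega)$. Let $y^+$ be obtained from $y$ by adding $x-p$ to block $i$. If $z\in\R^{mn}$ satisfies $z_i+P_i\omega\in N_i$, then
\begin{multline*}
D(y^+)+s_i(y_i^++\omega)+\tfrac12\|y^+-z\|^2\\
\le D(y)+\tfrac12\|y-z\|^2+\langle y_i-z_i,x-x^*\rangle+\langle Q_i\omega,p-x^*\rangle .
\end{multline*}
\end{lemma}

\begin{proof}
Put $h=x-p$. The block gradient $\nabla_iD(y)=x^*-x$ is $1$-Lipschitz in $y_i$, and $y_i^++\omega\in\mathcal N_{X_i}(p)$. Using \eqref{sp} and $\langle z_i+P_i\omega,p-x^*\rangle\le0$, we obtain
\begin{align*}
D(y^+)&\le D(y)-\langle h,x-x^*\rangle+\tfrac12\|h\|^2,\\
s_i(y_i^++\omega)&\le\langle y_i^+-z_i+Q_i\omega,\,p-x^*\rangle,\\
\tfrac12\|y^+-z\|^2&=\tfrac12\|y-z\|^2+\langle y_i^+-z_i,h\rangle-\tfrac12\|h\|^2 .
\end{align*}
Add the three relations and use $p+h=x$ and $y_i^+-h=y_i$.
\end{proof}

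For the rest of this section, let Assumptions~\ref{A1} and~\ref{A2} hold and fix $y^*\in Y^*$. With $\sigma$ as in \eqref{sigma}, set
\begin{equation}\label{const}
\Lambda=1+4\kappa\max_i\|y_i^*\|,\qquad\epsilon=\frac1{64\kappa(m+\Lambda)},\qquad\nu=\frac\sigma{5m}=\frac\mu{10(m\Lambda+L)} .
\end{equation}
Fix a shift $\bar w$ with $\max_i\|\bar w_i\|\le\epsilon$ and margin $\rho\in(0,\epsilon]$. Put $R=\rho/(3\sqrt m)$ and
\begin{gather*}
\Omega=\{(y,w):\ \|y-y^*\|+\|w-\bar w\|\le R\},\\
H(y,w)=G_w(y)+\frac1\Lambda\sum_i\|Q_iw_i\|^2,\qquad V(y,w)=H(y,w)+\frac12\dist^2(y,\cA).
\end{gather*}
The space $\cA$ does not depend on the shift. This is why a single Lyapunov function $V$ works while $w$ moves.

\begin{lemma}\label{le:lyap}
Let $(y,w)\in\Omega$ with $V=V(y,w)<\infty$, and let $(y^+,w^+)$ be the next SRCD iterate. Then $V\le\frac5{2\sigma}H(y,w)$ and
\[
\E\,V(y^+,w^+)\le(1-\nu)V,\qquad\|y^+-y\|+\|w^+-w\|\le8\sqrt{\Lambda V}.
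\]
\end{lemma}

\begin{proof}
Write $x=x(y)$, $z=\Pi_\cA(y)$, $H=H(y,w)$ and
\[
a=\|x-x^*\|,\qquad b_i=\|Q_iw_i\|,\qquad c_i=\|Q_i(y_i+w_i)\|,\qquad\bar s_i=s_i(y_i+w_i).
\]
Since $\|y_i+w_i\|\le\|y_i^*\|+2\epsilon$ and $8\kappa\epsilon\le1$, inequality \eqref{Qs} gives $c_i^2\le\Lambda\bar s_i$. Therefore $\|Q_iy_i\|^2\le2\Lambda(\bar s_i+b_i^2/\Lambda)$. Lemma~\ref{le:aff} yields $\dist^2(y,\cA)\le\frac4\sigma H$, and so $V\le(1+\frac2\sigma)H\le\frac5{2\sigma}H$.

Suppose index $i$ is drawn, and let $q_i=\Pi_{X_i}(x+w_i)$ and $p_i=\Pi_{X_i}(x+y_i+w_i^+)$. By the margin, $P_iw_i\in N_i$, so \eqref{near} gives $\|q_i-x^*\|\le a+b_i$. As $a\le\sqrt m\|y-y^*\|$ and $b_i\le\|w-\bar w\|$, we get
\begin{equation}\label{wstep}
\|w_i^+-w_i\|=\|x-q_i\|\le2a+b_i\le2\sqrt m\,R .
\end{equation}
Hence $\|y-y^*\|+\|w_i^+-\bar w_i\|\le\rho$. We also have $\|z-y^*\|\le\|y-y^*\|$. It follows that $\|w_i^+\|\le2\epsilon$ and that the three vectors
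\[
P_iw_i^+,\qquad P_i(y_i+w_i^+),\qquad z_i+P_iw_i^+
\]
belong to $N_i$. Let $\eta=8\kappa\epsilon=1/(8(m+\Lambda))$. Since $w_i^+\in\mathcal N_{X_i}(q_i)$, inequalities \eqref{calm} and \eqref{near} give
\begin{equation}\label{bplus}
b_i^+:=\|Q_iw_i^+\|\le\eta(a+b_i),\qquad\|p_i-x^*\|\le a+b_i+c_i+b_i^+ .
\end{equation}

Apply Lemma~\ref{le:step} with $\omega=w_i^+$, and use $\dist(y^+,\cA)\le\|y^+-z\|$:
\[
V(y^+,w^+)-V\le\langle y_i-z_i,x-x^*\rangle-\bar s_i-\frac{b_i^2}\Lambda+\Delta_i,
\]
where, by \eqref{bplus} and $\eta\le1/4$,
\begin{align*}
\Delta_i:=b_i^+\|p_i-x^*\|+\frac{(b_i^+)^2}\Lambda&\le\eta(a+b_i)\Big(\frac32(a+b_i)+c_i\Big)\\
&\le4\eta(a^2+b_i^2+c_i^2)\le\frac{a^2}{2m}+\frac12\Big(\frac{b_i^2}\Lambda+\bar s_i\Big).
\end{align*}
Since $\sum_iz_i=u$, inequality \eqref{D2} gives $\sum_i\langle y_i-z_i,x-x^*\rangle\le-D(y)-a^2/2$. Averaging over $i$, we conclude that
\[
\E\,V(y^+,w^+)\le V-\frac H{2m}\le(1-\nu)V .
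\]

Finally, \eqref{wstep} and \eqref{bplus} show that
\[
\|y^+-y\|+\|w^+-w\|\le5a+3b_i+c_i\le\sqrt{50+10\Lambda}\,\Big(\frac{a^2}2+\frac{b_i^2+c_i^2}\Lambda\Big)^{1/2}\le8\sqrt{\Lambda V}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:srcd}
Let $\beta=(\nu R/64)^2/\Lambda$ and $V_k=V(y^k,w^k)$. Suppose $\|y^0-y^*\|+\|w^0-\bar w\|\le R/2$ and $V_0<\infty$. Then, with probability at least $1-2V_0/(\nu\beta)$, the SRCD iterates satisfy
\[
\tfrac12\|x^k-x^*\|^2\le V_k\le\beta\Big(1-\frac\nu2\Big)^k\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $T$ be the first time at which the iterate is outside $\Omega$. Lemma~\ref{le:lyap} gives $\E[V_k\mathbf 1_{T>k}]\le(1-\nu)^kV_0$. By Markov's inequality, the probability that $V_k>\beta(1-\nu/2)^k$ for some $k<T$ is at most
\[
\frac{V_0}\beta\sum_{k\ge0}\Big(\frac{1-\nu}{1-\nu/2}\Big)^k\le\frac{2V_0}{\nu\beta}.
\]
Outside this event, the steps taken before time $T$ have total length at most
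\[
8\sqrt{\Lambda\beta}\sum_{k\ge0}(1-\nu/2)^{k/2}\le\frac{32\sqrt{\Lambda\beta}}\nu=\frac R2 .
\]
If $T$ were finite, the iterate at time $T$ would thus lie in $\Omega$. So $T=\infty$, which proves the bound on $V_k$. The other inequality follows from \eqref{D1}.
\end{proof}

\section{Restarted shifted coordinate descent}

Theorem~\ref{th:srcd} requires an approximate multiplier and an approximate shift. The unshifted method supplies the first. The proof is the standard stochastic Fej\'er argument, see \cite{CP}.

\begin{lemma}\label{le:rcd}
Under Assumption~\ref{A1}, the RCD iterates $\hat y^k$ started at $0$ almost surely converge to a point $y^\infty\in Y^*$ and satisfy $kG_0(\hat y^k)\to0$.
\end{lemma}

\begin{proof}
Each step minimizes, over one block, an upper bound on $G_0$ that is exact at the current point. So $G_0(\hat y^k)$ is nonincreasing. For $z\in Y^*$ let $M_k=G_0(\hat y^k)+\frac12\|\hat y^k-z\|^2$. Lemma~\ref{le:step} with $\omega=0$ and \eqref{D2} give
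\[
\E[M_{k+1}\mid\hat y^0,\dots,\hat y^k]\le M_k-\tfrac1mG_0(\hat y^k).
\]
Hence, almost surely, $M_k$ converges and $\sum_kG_0(\hat y^k)<\infty$. Monotonicity then gives $kG_0(\hat y^k)\to0$. It follows that almost surely $\|\hat y^k-z\|$ converges for all $z$ in a countable dense subset of $Y^*$, and so for all $z\in Y^*$. The sequence is bounded, and its cluster points lie in $Y^*$ by lower semicontinuity. Taking $z$ to be a cluster point proves convergence.
\end{proof}

We obtain the direction of the shift by averaging normal vectors sampled near the current point. Its admissible size $\epsilon$ is unknown, so we share the work over a geometric grid of sizes, as is done for unknown constants in restart schemes \cite{RA}. An exact penalty function selects the output.

\medskip
\noindent\textbf{Restarted-SRCD.} Maintain one RCD sequence $\hat y^k$ with $\hat y^0=0$, which steps 2--4 do not modify. All random choices are independent. For $\ell=1,2,\dots$ do:
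\begin{enumerate}
\item Advance RCD to $\hat y=\hat y^{2^\ell}$. Set $\hat x=x(\hat y)$ and $\tau=2^{-\ell/2}$.
\item Draw $\xi_1,\dots,\xi_{\ell^2}$ uniformly in the unit ball of $\R^n$ and set
\[
\zeta_i=\frac1{\ell^2\tau}\sum_{t=1}^{\ell^2}(I-\Pi_{X_i})(\hat x+\tau\xi_t),\qquad i\in[m].
\]
\item For $j=1,\dots,\ell$, run $\lfloor2^\ell/j^2\rfloor$ iterations of SRCD$(\hat y,2^{-j}\zeta)$.
\item Among the $\ell$ final primal points, output one that minimizes
\[
F_\ell(x)=g(x)+\ell\sum_i\dist(x,X_i).
\]
\end{enumerate}
The runs are performed one after another, so the memory is $O(mn)$, as for RCD. Let $\tilde x_K$ be the latest output after $K$ projections in total. The following is our main convergence result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. With $y^\infty$ from Lemma~\ref{le:rcd}, put $\Lambda=1+4\kappa\max_i\|y_i^\infty\|$ and $j_0=\lceil\log_2(2+64\kappa(m+\Lambda))\rceil$. Then, almost surely,
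\[
\limsup_{K\to\infty}\ \frac1K\log\|\tilde x_K-x^*\|^2\ \le\ -\frac\mu{640\,(m\Lambda+L)\,j_0^2}\ <\ 0 .
\]
\end{theorem}

\begin{proof}
Condition on an RCD trajectory with the properties in Lemma~\ref{le:rcd}. The remaining random choices are independent of it, and the constants below may depend on it. We use \eqref{const} with $y^*=y^\infty$, so that $2^{-j_0}\le\epsilon$. By \eqref{D1} and Lemma~\ref{le:rcd}, $\|\hat x-x^*\|=o(\tau)$ as $\ell\to\infty$.

\emph{Step 1: the limiting shift.} Let $\bar\zeta_i=\E\,\Pi_{N_i}(\xi)\in N_i$, with $\xi$ uniform in the unit ball. Suppose $\bar\zeta_i\notin\ri N_i$. Then some linear form $\phi$ is nonnegative and not identically zero on $N_i$, with $\phi(\bar\zeta_i)=0$. The continuous nonnegative function $\phi\circ\Pi_{N_i}$ has mean zero, so it vanishes on the unit ball. This forces $\phi=0$ on $N_i$, a contradiction. Thus $\bar w=2^{-j_0}\bar\zeta$ has a margin $\rho\in(0,\epsilon]$, and $\|\bar w_i\|\le\epsilon$. Let $R$ and $\beta$ be the corresponding constants of Section~\ref{sec:srcd}. They do not depend on $\ell$.

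\emph{Step 2: the starting point of run $j_0$.} By Zarantonello's expansion \cite{Zar}, the projection onto any closed convex set satisfies $\Pi_{X_i}(x^*+h)=x^*+\Pi_{N_i^\circ}(h)+o(\|h\|)$ at a point $x^*$ of the set. Since $I-\Pi_{X_i}$ is nonexpansive and $\|\hat x-x^*\|=o(\tau)$, we get
\[
\sup_{\|\xi\|\le1}\big\|\tau^{-1}(I-\Pi_{X_i})(\hat x+\tau\xi)-\Pi_{N_i}(\xi)\big\|\to0 .
\]
The average of the vectors $\Pi_{N_i}(\xi_t)$ has mean square distance at most $\ell^{-2}$ from $\bar\zeta_i$. Let $w^0=2^{-j_0}\zeta$. By Chebyshev's inequality and $\hat y\to y^\infty$, the event
\begin{equation}\label{start}
\|\hat y-y^\infty\|+\|w^0-\bar w\|\le R/2
\end{equation}
fails with probability $O(\ell^{-2})$.

For large $\ell$, each sample point $x'=\hat x+\tau\xi_t$ is within $2\tau$ of $x^*$. By \eqref{sp},
\[
s_i(x'-\Pi_{X_i}(x'))=\langle x'-\Pi_{X_i}(x'),\Pi_{X_i}(x')-x^*\rangle\le4\tau^2 .
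\]
Sublinearity gives $s_i(w_i^0)\le4\tau$ and $s_i(\hat y_i+w_i^0)\le s_i(\hat y_i)+4\tau$. On the event \eqref{start} we have $4\kappa\|w_i^0\|\le1$, so $\|Q_iw_i^0\|^2\le4\tau$ by \eqref{Qs}. On this event Lemma~\ref{le:lyap} yields
\[
V(\hat y,w^0)\le\frac5{2\sigma}\big(G_0(\hat y)+8m\tau\big)=O(2^{-\ell/2}).
\]

\emph{Step 3: run $j_0$ succeeds in all late epochs.} By Step 2, the conclusion of Theorem~\ref{th:srcd} fails for this run with probability $O(\ell^{-2})+O(2^{-\ell/2})$, which is summable. By the Borel--Cantelli lemma, almost surely for all large $\ell$ its final point $\bar x^\ell$ satisfies
\begin{equation}\label{good}
\|\bar x^\ell-x^*\|\le\sqrt{2\beta}\,\exp\Big(-\frac\nu4\Big\lfloor\frac{2^\ell}{j_0^2}\Big\rfloor\Big).
\end{equation}

\emph{Step 4: selection and cost.} For every $x$ we have
\[
\langle y_i^\infty,x-x^*\rangle\le\langle y_i^\infty,x-\Pi_{X_i}(x)\rangle\le\|y_i^\infty\|\dist(x,X_i).
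\]
Since $\nabla g(x^*)=-\sum_iy_i^\infty$, it follows for $\ell\ge\max_i\|y_i^\infty\|$ that
\[
\tfrac12\|x-x^*\|^2\le F_\ell(x)-g(x^*)\le(\|u\|+m\ell)\|x-x^*\|+\tfrac L2\|x-x^*\|^2 .
\]
Apply the left inequality to the output of epoch $\ell$ and the right one to $\bar x^\ell$. By \eqref{good}, the squared error of the output is $O\big(\ell\exp(-\nu2^\ell/(4j_0^2))\big)$.

The first $\ell$ epochs use at most $(1+2\pi^2/3)2^\ell+O(m\ell^3)$ projections, which is below $8\cdot2^\ell$ for large $\ell$. So, for large $K$, the last epoch completed within $K$ projections has $K/16<2^\ell\le K$. The upper limit in the statement is therefore at most $-\nu/(64j_0^2)$, as claimed.
\end{proof}

If $Y^*$ is bounded, for instance when the sets have a common interior point, then $\Lambda$ has a deterministic upper bound and the theorem gives a deterministic rate. The dimension $n$ does not appear explicitly in the rate.

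\section{Dykstra type algorithms}

For the best approximation problem we have $L=1$ and $x(y)=v-\sum_iy_i$. The second projection in SRCD is then the next primal iterate, and the method takes the following form.
\[
\begin{cases}
\textbf{Shifted Random Dykstra}(y^0,w^0):\\
\text{Set }x^0=v-\sum_iy_i^0.\text{ For }k\ge0\text{, draw }i\in[m]\text{ uniformly and update:}\\
w_i^{k+1}=w_i^k+x^k-\Pi_{X_i}(x^k+w_i^k)\\
x^{k+1}=\Pi_{X_i}(x^k+y_i^k+w_i^{k+1})\\
y_i^{k+1}=y_i^k+x^k-x^{k+1}.
\end{cases}
\]
Compared with the random Dykstra algorithm, it stores one more vector per set and makes one more projection per iteration. Proposition~\ref{pr:ex} and Theorem~\ref{th:main} give the following guarantee for its restarted version.

\begin{corollary}
Let each $X_i$ be a hyperbolicity cone or a $C^{1,1}$-cone reducible closed convex set, such as a polyhedron, an ellipsoid, a second-order cone or a semidefinite cone. Suppose the sets satisfy Slater's condition, or only bounded linear regularity. Then for every $v\in\R^n$, almost surely, the restarted Shifted Random Dykstra algorithm converges linearly to $\Pi_X(v)$. For all sufficiently small $\delta>0$, it reaches $\|\tilde x_K-\Pi_X(v)\|\le\delta$ within
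\[
K=O\Big(\frac{m\Lambda j_0^2}{\mu}\,\log\frac1\delta\Big)
\]
projections, where the implied constant is absolute.
\end{corollary}

In particular, this applies to Example~\ref{ex}. There the unshifted random Dykstra algorithm needs, with probability $1/2$, at least $1/(4\delta)-1$ projections to reach the same accuracy.

\begin{thebibliography}{99}
\bibitem{AKLM} D. Alekseevsky, A. Kriegl, M. Losik, P. Michor, Choosing roots of polynomials smoothly, Israel J. Math. 105 (1998).
\bibitem{BBL} H. Bauschke, J. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999).
\bibitem{BS} J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.
\bibitem{BD} J. Boyle, R. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer, 1986.
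\bibitem{CP} P. Combettes, J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015).
\bibitem{DH} F. Deutsch, H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, Numer. Funct. Anal. Optim. 15 (1994).
\bibitem{DLY} L. Ding, H. Lu, J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.
\bibitem{DL} D. Drusvyatskiy, A. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, Math. Oper. Res. 43 (2018).
\bibitem{FDL} F. Feng, C. Ding, X. Li, A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, arXiv:2402.13814.
\bibitem{Garber} D. Garber, Linear convergence of a Frank--Wolfe-type method over the spectrahedron without strict complementarity, arXiv:2608.09569.
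\bibitem{Gar} L. G{\aa}rding, An inequality for hyperbolic polynomials, J. Math. Mech. 8 (1959).
\bibitem{Jiang} X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.
\bibitem{KJY} S. Kang, X. Jiang, H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, arXiv:2503.20142.
\bibitem{Klee} V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959).
\bibitem{LOS} C. Lemar\'echal, F. Oustry, C. Sagastiz\'abal, The $\mathcal U$-Lagrangian of a convex function, Trans. Amer. Math. Soc. 352 (2000).
\bibitem{LX} Z. Lu, L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015).
\bibitem{NF} I. Necoara, O. Fercoq, Linear convergence of dual coordinate descent on non-polyhedral convex problems, arXiv:1911.06014. Journal version: Math. Oper. Res. (2022), doi:10.1287/moor.2021.1222.
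\bibitem{Pang} C. H. J. Pang, Linear convergence of distributed Dykstra's algorithm for sets under an intersection property, arXiv:1812.03773.
\bibitem{Park} J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.
\bibitem{RA} V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim. 30 (2020).
\bibitem{WP} X. Wang, T. K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, SIAM J. Optim. 34 (2024), arXiv:2301.03026.
\bibitem{Zar} E. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, 1971.
\bibitem{ZS} Z. Zhou, A. M.-C. So, A unified approach to error bounds for structured convex optimization problems, Math. Program. 165 (2017).
\end{thebibliography}

\end{document}
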